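\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Proof of the Multiscale Approximation Theorem\\ for Singular Kernel Integral Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural operators on variable geometries can be built from layers that add a local correction to a truncated Fourier series. Han, Huang, Wang, Zhang, and Zhou justified this design by an approximation theorem for singular kernel integral operators. We give a shorter proof of their theorem, under the same hypotheses and with smaller explicit constants. The longest part of the original argument, the decay estimate for the short-range kernel, is reduced to integrating one pointwise inequality. Its first term needs only the variance of a Gaussian. Its second term is controlled by the Fourier formula that already gives the long-range estimate. No incomplete Gamma functions, cube-by-cube Gaussian estimates, or dyadic decompositions are needed.
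\end{abstract}

\section{Introduction}

This paper concerns the approximation of boundary integral operators
\begin{equation}\label{eq:K}
(\K f)(x)=\int_{\partial\Omega}\kappa(x-y)f(y)\dd S_y,\qquad x\in\partial\Omega,
\end{equation}
whose kernel $\kappa$ is singular at the origin. A surrogate model for such operators can transfer between shapes if it represents $\kappa$ in a way that does not depend on $\partial\Omega$. Han, Huang, Wang, Zhang, and Zhou~\cite{source} obtain such a representation from a Gaussian $\rho_\delta$ of width $\delta$. They expand $\kappa*\rho_\delta$ in Fourier modes and treat $\kappa-\kappa*\rho_\delta$ locally. Their main theorem \cite[Theorem~2.1]{source} bounds the resulting error.

The central task is to show that
\[
\kappa(x)-(\kappa*\rho_\delta)(x)=\int_{\R^d}\bigl(\kappa(x)-\kappa(x-y)\bigr)\rho_\delta(y)\dd y
\]
is small when $x$ is away from the singularity. Taylor's formula handles small $y$. For large $y$, the proof in \cite{source} makes two separate computations. The term $\kappa(x)$ leads to an incomplete Gamma function, which is estimated by induction on its parameter. The term $\kappa(x-y)$ meets every periodic copy of the singularity and is summed over the cubes of a lattice. We show that both computations can be omitted.

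\subsection{Contributions}
We prove all three conclusions of \cite[Theorem~2.1]{source}. The simplification comes from two observations.
\begin{enumerate}
\item The quadratic that bounds the Taylor remainder for small $y$ also bounds $|\kappa(x)|$ for large $y$. The original proof already pays for the integral of this quadratic over all of $\R^d$, so the term $\kappa(x)$ costs nothing further.
\item Outside a ball, $\rho_\delta$ is at most an explicit multiple of the fixed Gaussian $\rho_{1/2}$. The term $\kappa(x-y)$ is therefore controlled by $|\kappa|*\rho_{1/2}$. This is bounded by the Fourier formula used for the long-range part, applied to $|\kappa|$ in place of $\kappa$.
\end{enumerate}
The same formula shows that $\kappa*\rho_\delta$ is well defined, which removes a second summation over cubes. We also replace a dyadic decomposition of $\partial\Omega$ by one application of Tonelli's theorem. As a by-product, the coefficient of the exponential term in the short-range estimate becomes $\sqrt e\,\|\kappa\|_{L^1}$ in every dimension.

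\subsection{Preliminaries and Literature Review}
We first place the theorem among related results, and then give the origin of the tools in our proof.

\subsubsection{Neural Operator Approaches}
Layers with learned Fourier multipliers are the basis of the Fourier neural operator~\cite{fno}. Approximation results for boundary operators on varying planar curves have been obtained for Dirichlet-to-Neumann maps~\cite{ling} and Neumann--Poincar\'e operators~\cite{choi}. These works pull the operator back to a fixed circle and study different approximations from the one considered here.

The closest work is \cite{source}, which contains the only earlier proof of the theorem that we know. From it we keep the estimate of the Fourier tail, the Taylor expansion on a ball of radius $|x|/\sqrt d$, and the final splitting and balancing of the errors. We do not rely on its lemmas.

\subsubsection{Classical Kernel Splitting and Gaussian Estimates}
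The splitting goes back to Ewald~\cite{ewald}; see \cite{dmk} for a modern multilevel version. Estimating a mollification error by Taylor's formula and vanishing moments is standard in the analysis of vortex and blob methods \cite{bm,cb}.

Our two observations also adapt classical devices. Extending a local bound to a global quadratic majorant is the idea in the usual proof of Korovkin's theorem~\cite{korovkin}. Comparing a Gaussian tail with a wider Gaussian and then applying Poisson summation is the idea behind Banaszczyk's lattice tail bound \cite[Lemma~1.5]{ban}; see also \cite{msd}. Our contribution is to combine them so that the short-range estimate follows from the long-range formula with no loss in the constants.

\subsection{Organization}
Section~\ref{sec:approx} states the theorem and compares it with the original formulation. Section~\ref{sec:conclusion} concludes. The complete proof is in Appendix~\ref{sec:proof}.

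\section{Approximation of Singular Kernel Integral Operators}\label{sec:approx}

Let $d\ge2$, $B=[0,\frac12]^d$, and $B_2=[-\frac12,\frac12]^d$, so that $x-y\in B_2$ for $x,y\in B$. We write $|\cdot|$ for the Euclidean norm, $B_s(x)$ for the closed ball of radius $s$ about $x$, and $S$ for surface measure. Periodic means $\Z^d$-periodic. For a periodic function $g$, put
\[
\|g\|_1=\int_{B_2}|g(z)|\dd z,\qquad \widehat g_k=\int_{B_2}g(z)e^{-2\pi i k\cdot z}\dd z\quad(k\in\Z^d).
\]

Given a periodic kernel $\kappa$ and $0<\delta<\frac12$, define
\[
\rho_\delta(y)=(2\pi\delta^2)^{-d/2}e^{-|y|^2/(2\delta^2)},\qquad
\kappa_{\rm long}=\kappa*\rho_\delta,\qquad
\kappa_{\rm short}=\kappa-\kappa_{\rm long},
\]
where the convolution is over $\R^d$. The operator $\K_{\rm long}$ is given by \eqref{eq:K} with kernel $\kappa_{\rm long}$. For an integer $p\geq1$, the operator $\widehat\K_{\rm long}$ has as its kernel the Fourier series of $\kappa_{\rm long}$ restricted to $\|k\|_\infty\le p$. For $\epsilon>\delta$, set
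\[
(\K^\epsilon_{\rm short}f)(x)=\int_{\partial\Omega\cap B_\epsilon(x)}\kappa_{\rm short}(x-y)f(y)\dd S_y .
\]

\begin{theorem}[{\cite[Theorem~2.1]{source}}, with smaller constants]\label{thm}
Suppose that the following hold.
\begin{enumerate}[label=\textnormal{(A\arabic*)},leftmargin=*]
\item \textbf{Kernel regularity.} The kernel $\kappa$ is periodic, integrable on $B_2$, and $C^2$ away from $\Z^d$. For $x\in B_2\setminus\{0\}$ and $j=0,1,2$, it satisfies $\|\nabla^j\kappa(x)\|_2\le C_\kappa|x|^{-(j+d-1)}$.
\item \textbf{Geometric regularity.} The set $\partial\Omega\subset B$ is a compact embedded Lipschitz hypersurface whose Lipschitz character is at most $C_L$.
\item \textbf{Input regularity.} $f\in W^{2,\infty}(\partial\Omega)$.
\item \textbf{Local short-range approximability.} There are $\epsilon_0>0$, $q\ge0$, and a constant $C_{\rm short}=C_{\rm short}(C_\kappa,C_L,d)$ such that each $\epsilon\in(0,\epsilon_0]$ admits a linear local operator $\widehat\K^\epsilon_{\rm short}$ with
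\[
\|\K^\epsilon_{\rm short}f-\widehat\K^\epsilon_{\rm short}f\|_{L^\infty(\partial\Omega)}
\le C_{\rm short}\|f\|_{W^{2,\infty}(\partial\Omega)}\,\epsilon^{d+q}.
\]
\end{enumerate}
Then we have the following three bounds.
\begin{enumerate}[label=\textnormal{(P\arabic*)},leftmargin=*]
\item \textbf{Long-range Fourier approximation.}
\begin{equation}\label{eq:P1}
\|\widehat\K_{\rm long}f-\K_{\rm long}f\|_{L^\infty(\partial\Omega)}
\le\frac{d\,\|\kappa\|_1}{2\pi^2}\,\frac{e^{-2\pi^2\delta^2p^2}}{\delta^{d+1}p}\,\|f\|_{L^1(\partial\Omega)}.
\end{equation}
\item \textbf{Short-range localization.} For every $x\in B_2\setminus\{0\}$,
\begin{equation}\label{eq:P2}
|\kappa_{\rm short}(x)|\le
\frac{d\,C_\kappa}{2(1-\frac1{\sqrt d})^{d+1}}\,\frac{\delta^2}{|x|^{d+1}}
+\sqrt e\,\|\kappa\|_1\,\frac{e^{-|x|^2/(2d\delta^2)}}{\delta^d}.
\end{equation}
\item \textbf{Combined operator approximation.} Let $\gamma\in(0,1)$ and $t=\frac2{q+d+2}$, and let $p$ be an integer with $p>\max\{2^{1/\gamma},\epsilon_0^{-1/(\gamma t)}\}$. With $\delta=p^{-\gamma}$ and $\epsilon=\delta^t$, the operator $\widehat\K=\widehat\K_{\rm long}+\widehat\K^\epsilon_{\rm short}$ satisfies
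\begin{align}
\|\widehat\K f-\K f\|_{L^\infty(\partial\Omega)}
&\le C\Bigl(p^{-1+\gamma(d+1)}e^{-2\pi^2p^{2-2\gamma}}
+p^{d\gamma}e^{-\frac1{2d}p^{\gamma(2-2t)}}+2p^{-\gamma t(q+d)}\Bigr)\notag\\
&=\mathcal O\Bigl(p^{-\gamma\left(1+\frac{q+d-2}{q+d+2}\right)}\Bigr).\label{eq:P3}
\end{align}
The constant $C$ depends only on $C_\kappa$, $\|\kappa\|_1$, $C_L$, $d$, and $\|f\|_{W^{2,\infty}(\partial\Omega)}$.
\end{enumerate}
\end{theorem}

\begin{remark}[Recovery of the original statement]
Conclusion (P3) is the same as in \cite{source}. The original (P1) is \eqref{eq:P1} with the extra factor $(1+\frac1{\sqrt{2\pi}})^{d-1}>1$ on the right. The original (P2) is restricted to $|x|\ge\delta$, and in place of $\sqrt e\,\|\kappa\|_1$ it has
\[
c_{\rm short}=\frac{\|\kappa\|_1}{(2\pi)^{d/2}}\Bigl(1+\frac{2^dd}{(1-e^{-1/2})^d}\Bigr)
+\frac{C_\kappa C_{d/2}}{\Gamma(d/2)}\bigl(2^{-d/2}+d\bigr),
\]
where $C_{d/2}>0$ is a constant from a bound on the incomplete Gamma function. Since $1-e^{-1/2}<\frac12$ and $\sqrt{2\pi}<4$, we have $c_{\rm short}\ge d\|\kappa\|_1\ge\sqrt e\,\|\kappa\|_1$. Thus Theorem~\ref{thm} implies every assertion of the original theorem.
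\end{remark}

\begin{remark}[Meaning of the assumptions]
We make explicit three conventions that are also needed in \cite{source}.

First, the $C^2$ regularity in (A1) refers to the periodic extension, including across the faces of $B_2$. Otherwise (P2) is false in either version: the extension of $|x|^2$ has $\kappa_{\rm short}(\frac12,0,\dots,0)=\sqrt{2/\pi}\,\delta+\mathcal O(\delta^2)$.

Second, (A4) presupposes that $\K^\epsilon_{\rm short}f$ is defined, possibly as a principal value, and $\K f$ is understood in the same sense. The constants in (A4) do not depend on $\delta$.

Third, (A2) is used only through the area bound
\begin{equation}\label{eq:area}
S(\partial\Omega\cap B_s(x))\le C_{\rm geo}\,s^{d-1},\qquad x\in\partial\Omega,\quad s>0,
\end{equation}
with $C_{\rm geo}=C_{\rm geo}(d,C_L)$. The original proof quotes this bound from \cite[Proposition~1.12]{rz}. Lemma~\ref{lem:area} derives it directly from the number and the bi-Lipschitz constants of the charts, which are the data controlled by a Lipschitz character.
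\end{remark}

\section{Conclusion}\label{sec:conclusion}
The multiscale approximation theorem follows from one Fourier formula and one pointwise inequality. Applied to $\kappa$ at width $\delta$, the formula bounds the truncation error. Applied to $|\kappa|$ at width $\frac12$, it bounds the contribution of all periodic singularities to the short-range kernel. The convergence rate is that of \cite{source}; we do not address whether it is optimal.

\appendix
\section{Proof of Theorem~\ref{thm}}\label{sec:proof}

\begin{proof}
We use the Poisson summation formula for the Gaussian \cite[Chapter~VII, \S2]{sw}:
\[
\sum_{n\in\Z^d}\rho_\delta(z+n)=\sum_{k\in\Z^d}e^{-2\pi^2\delta^2|k|^2}e^{2\pi ik\cdot z},
\qquad z\in\R^d,\quad\delta>0.
\]
For $0<\delta\le\frac12$, comparison with an integral gives
\begin{equation}\label{eq:theta}
\sum_{m\in\Z}e^{-2\pi^2\delta^2m^2}\le1+\int_\R e^{-2\pi^2\delta^2s^2}\dd s
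=1+\frac1{\sqrt{2\pi}\,\delta}\le\frac1\delta .
\end{equation}
Both sides of Poisson's formula are therefore bounded by $\delta^{-d}$. Let $g$ be periodic with $\|g\|_1<\infty$. Replace $z$ by $x-z$ in the formula, multiply by $g(z)$, and integrate over $B_2$. By Fubini's theorem, for every $x\in\R^d$ and $0<\delta\le\frac12$,
\begin{equation}\label{eq:fourier}
(g*\rho_\delta)(x)=\sum_{k\in\Z^d}\widehat g_k\,e^{-2\pi^2\delta^2|k|^2}e^{2\pi ik\cdot x},
\qquad |(g*\rho_\delta)(x)|\le\frac{\|g\|_1}{\delta^{d}} .
\end{equation}
The convolution converges absolutely and the series converges uniformly. In particular, $\kappa_{\rm long}$ is well defined, and \eqref{eq:fourier} with $g=\kappa$ is its Fourier series.

\paragraph{Proof of \textnormal{(P1)}.}
Put $a=2\pi^2\delta^2$. Each discarded mode has $|k_j|>p$ for at least one of the $d$ indices $j$. Summing over the other coordinates by \eqref{eq:theta}, we get
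\[
\sum_{\|k\|_\infty>p}e^{-a|k|^2}
\le\frac{2d}{\delta^{d-1}}\sum_{m>p}e^{-am^2}
\le\frac{2d}{\delta^{d-1}}\int_p^\infty\frac sp\,e^{-as^2}\dd s
=\frac{d\,e^{-ap^2}}{2\pi^2\delta^{d+1}p}.
\]
Since $|\widehat\kappa_k|\le\|\kappa\|_1$, the kernels of $\K_{\rm long}$ and $\widehat\K_{\rm long}$ differ by at most $\|\kappa\|_1$ times this quantity. Integrating against $|f|$ gives \eqref{eq:P1}.

\paragraph{Proof of \textnormal{(P2)}.}
Fix $x\in B_2\setminus\{0\}$ and set
\[
c=\frac1{\sqrt d},\qquad R=c|x|\le\frac12,\qquad
M=\frac{C_\kappa}{(1-c)^{d+1}|x|^{d+1}},\qquad
w=\frac{\sqrt e\;e^{-R^2/(2\delta^2)}}{(2\delta)^d}.
\]
Let $\ell(y)=\nabla\kappa(x)\cdot y$ for $|y|\le R$, and $\ell(y)=0$ otherwise. We claim that, for almost every $y\in\R^d$,
\begin{equation}\label{eq:key}
\bigl|\kappa(x)-\kappa(x-y)-\ell(y)\bigr|\,\rho_\delta(y)
\le\frac M2|y|^2\rho_\delta(y)+w\,|\kappa(x-y)|\,\rho_{1/2}(y).
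\end{equation}

Suppose that $|y|\le R$. Since $\operatorname{dist}(x,\Z^d)=|x|$, the ball $B_R(x)$ is at distance at least $(1-c)|x|$ from $\Z^d$. By (A1) and periodicity, $\|\nabla^2\kappa\|_2\le M$ on this ball. Taylor's formula gives \eqref{eq:key}.

Suppose that $|y|>R$. The inequalities $-\log(1-c)\ge c+c^2/2$ and $e^{u}\ge eu$, with $u=\sqrt d/2$, give
\[
(1-c)^{-(d+1)}\ge e^{\sqrt d+1/2}\ge e^{5/2}d/4\ge2d.
\]
Hence
\[
|\kappa(x)|\le C_\kappa|x|^{1-d}\le\frac M2R^2\le\frac M2|y|^2 .
\]
Moreover, since $\delta<\frac12$, the ratio
\[
\frac{\rho_\delta(y)}{\rho_{1/2}(y)}=(2\delta)^{-d}\,e^{2|y|^2-|y|^2/(2\delta^2)}
\]
decreases with $|y|$. At $|y|=R$ it is at most $w$, because $2R^2\le\frac12$. Thus $\rho_\delta(y)\le w\rho_{1/2}(y)$, and the triangle inequality gives \eqref{eq:key}.

Now integrate \eqref{eq:key} over $\R^d$. The function $\ell$ is odd, so $\int\ell\rho_\delta=0$. Also $\int\rho_\delta=1$ and $\int|y|^2\rho_\delta(y)\dd y=d\delta^2$. Applying \eqref{eq:fourier} to $g=|\kappa|$ at width $\frac12$, we obtain
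\[
|\kappa_{\rm short}(x)|\le\frac M2\,d\delta^2+w\,(|\kappa|*\rho_{1/2})(x)
\le\frac M2\,d\delta^2+2^dw\,\|\kappa\|_1 .
\]
This is \eqref{eq:P2}.

\paragraph{Proof of \textnormal{(P3)}.}
The condition on $p$ and the inequality $t<1$ ensure that $\delta<\frac12$ and $\delta<\epsilon<\epsilon_0$. For $x\in\partial\Omega$,
\begin{align*}
(\K f-\widehat\K f)(x)={}&(\K_{\rm long}f-\widehat\K_{\rm long}f)(x)
+(\K^\epsilon_{\rm short}f-\widehat\K^\epsilon_{\rm short}f)(x)\\
&+\int_{\partial\Omega\setminus B_\epsilon(x)}\kappa_{\rm short}(x-y)f(y)\dd S_y .
\end{align*}
The first two terms are bounded by (P1) and (A4). In the third we use (P2). Its exponential term is at most its value at distance $\epsilon$. For its algebraic term, write $r^{-d-1}=(d+1)\int_r^\infty s^{-d-2}\dd s$. Tonelli's theorem and \eqref{eq:area} give
\[
\int_{\partial\Omega\setminus B_\epsilon(x)}\frac{\mathrm dS_y}{|x-y|^{d+1}}
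\le(d+1)\int_\epsilon^\infty\frac{S(\partial\Omega\cap B_s(x))}{s^{d+2}}\dd s
\le\frac{(d+1)C_{\rm geo}}{2\epsilon^2}.
\]
Taking $s=\sqrt d/2$ in \eqref{eq:area} also gives $\|f\|_{L^1(\partial\Omega)}\le C_{\rm geo}(\sqrt d/2)^{d-1}\|f\|_{L^\infty(\partial\Omega)}$. Therefore
\[
\|\K f-\widehat\K f\|_{L^\infty(\partial\Omega)}
\le C\Bigl(\frac{e^{-2\pi^2\delta^2p^2}}{\delta^{d+1}p}
+\frac{e^{-\epsilon^2/(2d\delta^2)}}{\delta^d}
+\frac{\delta^2}{\epsilon^2}+\epsilon^{d+q}\Bigr),
\]
with $C$ depending only on the stated quantities. Since $2-2t=t(q+d)$, each of the last two terms equals $p^{-\gamma t(q+d)}$. Substituting $\delta=p^{-\gamma}$ and $\epsilon=p^{-\gamma t}$ in the first two gives the inequality in \eqref{eq:P3}. Those two terms decay faster than every power of $p$, because $\gamma<1$ and $t<1$. Finally, $t(q+d)=1+\frac{q+d-2}{q+d+2}$, which gives the rate.
\end{proof}

\begin{lemma}[Area bound]\label{lem:area}
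Suppose that $\partial\Omega$ is covered by the images of $N$ maps from subsets of $\R^{d-1}$ into $\R^d$, each bi-Lipschitz with constant $L$. (Lipschitz graphs are a special case.) Then \eqref{eq:area} holds with $C_{\rm geo}=N(2L^2)^{d-1}$.
\end{lemma}

\begin{proof}
The preimage of $B_s(x)$ under one map has diameter at most $2Ls$, so it lies in a cube of volume $(2Ls)^{d-1}$. The map increases $(d-1)$-dimensional measure by a factor of at most $L^{d-1}$. Sum over the $N$ maps.
\end{proof}

\end{document}
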